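# LOWER BOUNDS FOR INDEX-BASED POLICIES AND ACHIEVABLE REGIONS OF DISCOUNTED MULTI-ARMED BANDITS ON TWO MACHINES

Claude

*Autonomous unpublished manuscript*

For irreducible finite state bandits on parallel machines, Glazebrook and Wilkinson obtained policies and bounds whose error is $O(\alpha)$ as the discount rate $\alpha$ tends to zero. We show that in the worst case an error of $o(\alpha)$ requires nearly the size of the full dynamic program, already on two machines. For each $\varepsilon>0$ we construct systems, with an arbitrarily large number $N$ of joint states, in which for all small $\alpha$ the optimal first decision changes at least $2^{N^{1-\varepsilon}}$ times as a single reward increases. Their achievable regions have at least as many vertices. For these systems, a linear, semidefinite or mixed-binary program whose constraints do not involve the rewards must have size at least $N^{1-\varepsilon}$ if its error is $o(\alpha)$ for every reward vector. A policy with this accuracy needs at least as many arithmetic operations and comparisons on the rewards to make its first decision. No complexity hypothesis is used.

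*AMS subject classifications.* Primary 90B36; secondary 90C40, 90C60.

*Key words and phrases.* Achievable region, extended formulation, Gittins index, multi-armed bandit problem, parallel machines, sensitive discount optimality.

## 1. Introduction.

On one machine, the discounted multi-armed bandit problem is solved by the index theorem of Gittins and Jones (1974), and nothing becomes harder when the discount rate $\alpha$ is small. Indeed, Katehakis and Rothblum (1996) obtain Blackwell optimal policies by expanding the indices. On parallel machines index policies cease to be optimal, and one asks how many terms of the optimal reward, expanded in powers of $\alpha$, can be secured by methods of comparable simplicity.

The main tool for this question has been the achievable region, which is the set of expected discounted occupation times produced by all policies. For one machine, Bertsimas and Niño-Mora (1996) showed that its vertices correspond to priority orders and that it is described by one inequality for each set of states. Auxiliary variables can shorten such descriptions greatly, as Bertsimas, Paschalidis and Tsitsiklis (1995) showed for average cost branching bandits. For several machines there is a hierarchy of relaxations, due to Bertsimas and Niño-Mora (2000), which starts from that of Whittle (1988) and ends with the full dynamic program.

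For irreducible finite state bandits the optimal reward is $O(1/\alpha)$. Glazebrook and Garbe (1999) used the achievable region to show that the Gittins index policy loses $O(1)$. Glazebrook and Wilkinson (2000) reduced the loss to $O(\alpha)$ by allocating the bandits to machines at time zero, and proved the same bound for the Gittins index policy under a condition on the bandit types. Dunn and Glazebrook (2004) studied such allocations for machines of unequal speeds. One might hope that refined indices, better load balancing or further conservation laws would give $o(\alpha)$.

The lower bounds known to us do not settle this. Papadimitriou and Tsitsiklis (1999) proved PSPACE-hardness for restless bandits, whereas our bandits are frozen when not processed. Moseley, Pruhs, Uetz and Zhou (2026) proved #P-hardness for nonpreemptive stochastic scheduling on parallel machines, and Hwang (2026) did so for two machines. Unconditional bounds on the size of linear programs are available for deterministic problems; see Fiorini, Massar, Pokutta, Tiwary and de Wolf (2015) and, for scheduling, Tiwary, Verdugo and Wiese (2019). Those problems still have small integer programs.

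We show that $O(\alpha)$ is the limit of such methods. Section 2 records that a linear program of size linear in the total number of states of the individual bandits has error $O(\alpha)$. Sections 3 and 4 construct two-machine systems in which the only first decision compatible with a loss of $o(\alpha)$ alternates doubly exponentially often as one reward varies. Section 5 deduces that for these systems the achievable region has doubly exponentially many vertices and facets, and that an error of $o(\alpha)$ for all rewards requires size $N^{1-\varepsilon}$, where $N$ is the number of joint states. This holds for programs with semidefinite constraints, binary variables and nonconvex quadratic constraints. It also holds for the number of arithmetic operations and comparisons made by a policy, even with unlimited preprocessing of the transition laws. For programs the exponent is best possible, since $B$ bandits always admit an exact linear program of size $O(B^2N)$. All of this concerns the limit $\alpha\to0$ for a fixed system. It does not rule out approximation to a fixed tolerance.

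Several ingredients are borrowed. Repeated folding underlies the exponential examples of parametric linear programming [Murty (1980), Amenta and Ziegler (1999)]. Balaji, Kiefer, Novotný, Pérez and Shirmohammadi (2019) encode piecewise linear recursions in value iteration by adding a common offset, as we do in (5). Counting with coprime cycles is standard [Stockmeyer and Meyer (1973)]. Our last steps follow Ben-Or (1983) in counting components, and Gouveia, Parrilo and Thomas (2013) in using quantifier elimination. The main work, in Section 4, is to produce the folding from independent, frozen bandits which interact only by sharing two machines.

## 2. The model and two preliminary results.

There are $B$ bandits and $M<B$ identical machines. Each bandit has a type $q$, which specifies a finite state space $E_q$ and an irreducible transition matrix. Let $E$ be the disjoint union of the $E_q$, and let $N$ be the number of joint states of the $B$ bandits. At each time $t=0,1,\ldots$ exactly $M$ bandits are processed. These make independent transitions and the others do not move. Processing a bandit in state $i$ at time $t$ earns $r_i\int_t^{t+1}e^{-\alpha s}\,ds$. By a *system* we mean these data together with an initial state, but excluding $\mathbf r$ and $\alpha$.

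The expected reward of a nonanticipative policy $\pi$ is $R^\pi(\mathbf r,\alpha)=\mathbf r\cdot\mathbf x^\pi$, where $x_i^\pi$ is the expected discounted processing time given to state $i$. The *achievable region* $\mathcal X(\alpha)\subset\mathbb R^E$ is the set of all $\mathbf x^\pi$, and

$$R^{OPT}(\mathbf r,\alpha)=\max\{\mathbf r\cdot\mathbf x:\mathbf x\in\mathcal X(\alpha)\}.$$

The region is a linear image of the polytope of state-action frequencies. When $M=2$ it therefore has an exact linear description of size $O(B^2N)$, and at most $\binom B2^N$ vertices. We write $R_a(\mathbf r,\alpha)$ for the best reward among policies whose decision at time zero is $a$.

A *program of size* $S$ is a set

$$\mathcal Y=\{\mathbf x\in\mathbb R^E:\ P_1(\mathbf x,\mathbf y)\ge0,\ldots,P_S(\mathbf x,\mathbf y)\ge0\text{ for some }\mathbf y\},$$

where the $P_l$ are real polynomials of degree at most two in at most $S$ variables altogether. A binary variable is expressed by $y^2=y$. A semidefinite constraint of order $d$ is expressed by equating its matrix to $ZZ^{\mathsf T}$, and contributes $O(d^2)$ to the size. A family $\mathcal Y(\alpha)$ is *$o(\alpha)$-accurate* for a system if, for every fixed positive $\mathbf r$,

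$$\sup\{\mathbf r\cdot\mathbf x:\mathbf x\in\mathcal Y(\alpha)\}=R^{OPT}(\mathbf r,\alpha)+o(\alpha),\qquad\alpha\to0.\tag{1}$$

We define $O(\alpha)$-accuracy in the same way. The sets $\mathcal Y(\alpha)$ may depend arbitrarily on the system and on $\alpha$. They need not be convex or contain $\mathcal X(\alpha)$.

Our benchmark is the following form of Theorem 2 of Glazebrook and Wilkinson (2000). The proof uses their allocation of bandits to machines.

**LEMMA 1.** *Every system has an $O(\alpha)$-accurate family of linear programs of size $O(B|E|)$.*

PROOF. Take the relaxation of Whittle (1988), in which each bandit is processed or rested by its own policy, subject only to $\sum_ix_i=M/\alpha$. It has the stated size, and its value $R^{LP}$ is at least $R^{OPT}$.

Let $T_b(u)$ be the processing that bandit $b$ needs before its Gittins index is at most $u$, and put $y_b(u)=1-\mathbb Ee^{-\alpha T_b(u)}$. By the formula of Whittle (1980), one machine which serves a collection $\mathcal B$, together with a bandit of constant reward $g$, has optimal reward $g/\alpha+V(\mathcal B)$, where

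$$V(\mathcal B)=\frac1\alpha\int_g^\infty\Big\{1-\prod_{b\in\mathcal B}(1-y_b(u))\Big\}\,du.$$

Rank the bandits in decreasing order of their smallest indices, and let $g$ be the smallest index of the $M$th. Give the first $M-1$ a machine each, and let the remaining collection $\mathcal B$ share the last machine. Every machine holds a bandit whose index never falls below $g$, so the constant bandit is superfluous. Hence

$$R^{OPT}\ge Mg/\alpha+\sum_{b\notin\mathcal B}V(\{b\})+V(\mathcal B).$$

Pricing the coupling constraint at $g$ gives $R^{LP}\le Mg/\alpha+\sum_bV(\{b\})$. Thus

$$R^{LP}-R^{OPT}\le\frac1\alpha\int_g^\infty\sum_{b<b'\text{ in }\mathcal B}y_b(u)y_{b'}(u)\,du.$$

For $b\in\mathcal B$ and $u\ge g$ we have $y_b(u)\le\alpha\mu$, where $\mu$ is the largest mean first passage time of any bandit. Since $g\ge\min_ir_i$ and the integrand vanishes for $u\ge\max_ir_i$, the result follows. □

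From now on $M=2$. We next relate the term of order $\alpha$ to preemptive scheduling with holding costs, the setting of Weiss (1995). A *job system* consists of two *null* bandits, each with one state and reward zero, and several *jobs* of a common type with transition matrix $P$. A job in the distinguished state $\partial$ is *finished*, and no job starts there. Given a function $h$ with $h(\partial)=0$ and $h\ge1$ elsewhere, take rewards satisfying

$$r_i=h(i)-(Ph)(i)\quad(i\ne\partial),\qquad r_\partial\le-1-\max_ih(i).\tag{2}$$

Let $H_t$ be the sum of $h$ over the states of the jobs at time $t$. A *schedule* is a policy which never processes a finished job. It treats the null bandits as idle time, and its *cost* is $\mathbb E\sum_{t\ge1}H_t$. Let $C_a$ be the least cost of a schedule with first decision $a$. Let $\Pi_a$ be the finite set of schedules which take decision $a$ and are stationary and deterministic thereafter.

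**LEMMA 2.** *The value $C_a$ is finite and is attained in $\Pi_a$, and*

$$R_a(\mathbf r,\alpha)=\frac{1-e^{-\alpha}}{\alpha}H_0-\alpha C_a+o(\alpha).$$

PROOF. Put $\beta=e^{-\alpha}$. By (2) and summation by parts, every policy satisfies

$$R^\pi\le\frac{1-\beta}{\alpha}\Big\{H_0-(1-\beta)\,\mathbb E_\pi\sum_{t\ge0}\beta^tH_{t+1}\Big\},\tag{3}$$

with equality for schedules. Given $\pi$, simulate it, but substitute a null bandit whenever it processes a job which has already visited $\partial$. This gives a schedule with the same first decision and no larger $H_t$. So only schedules need be considered, and the discounted sum in (3) is minimized in $\Pi_a$. As $\beta\uparrow1$, the discounted sum of each schedule increases to its cost. Since $\Pi_a$ is finite, the minimum converges to the least cost in $\Pi_a$, and this limit is at most the cost of any schedule which starts with $a$. It is finite because each job needs finite expected processing. □

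A schedule has finite cost exactly when it finishes all jobs in finite expected time. For such schedules, the expected holding cost incurred by jobs while they are being processed is a constant. Hence minimizing cost is equivalent to minimizing the *waiting cost*

$$W=\mathbb E\sum_{t\ge0}\ \sum_{\text{jobs }b\text{ not processed at }t}h(X_b(t)),\tag{4}$$

where $X_b(t)$ is the state of job $b$.

## 3. An auxiliary problem with an oscillating solution.

Fix pairwise coprime integers $p_1,\ldots,p_n\ge2$, where $n\ge1$, and put

$$T=p_1\cdots p_n,\qquad K=2^{T-1},\qquad k=n+2,\qquad m=2n+22.$$

A *dial* is a finite directed cycle, and turning it advances its position by one step. We use $k$ dials: a *register* on $\mathbb Z_3$, a *blank* with one position, and $n$ *clocks*, the $i$th on $\mathbb Z_{2p_i}$. A *label* $\lambda$ is a pair consisting of a dial and one of its positions, and $\lambda^+$ is the next label of that dial.

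In the *dial problem*, a Markov chain moves on $m$ *slots* according to a substochastic matrix $Q$. At each time $t$, until the chain is killed, the controller observes the slot $c$ and must turn exactly one dial. If that dial has label $\lambda$, the cost is $2^{-t}f_\theta(c,\lambda)$, where $f_\theta=f^1+\theta f^2$ and $|\theta|\le2$. Let $J_b(\theta)$ be the least expected total cost when dial $b$ is turned first.

**LEMMA 3.** *There are functions $f^1,f^2$, an initial state, points $-2<\theta_0<\cdots<\theta_K<2$, and a nonempty open set $\mathcal Q$ of positive matrices with row sums below one, with the following property. For every $Q\in\mathcal Q$, the unique minimizer of $J_b(\theta_j)$ is the blank when $j$ is even and the register when $j$ is odd.*

PROOF. We first use a stochastic matrix $Q_0$, and require that in each slot only certain permitted labels be turned. The slots are traversed in rounds of three stages.

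(i) In the *head* slot, any clock in an even nonzero position is permitted. The register is permitted in every position, but at a toll of $3+\theta$, $3$ or $4$ for position $0$, $1$ or $2$ respectively. All other permitted turns, here and below, are free.

(ii) For each $i=1,\ldots,n$ there follow two slots. The first permits the blank, or clock $i$ in an even position. The second permits only clock $i$ in an odd position.

(iii) One of three routines, each of seven slots, is chosen at random. After it the chain returns to the head.

The routines use the following slots. Slot $\mathsf{may}(j)$ permits the blank, or the register in position $j$. Slot $\mathsf{not}(j)$ permits only the register in a position other than $j$. Slot $\mathsf{any}$ permits only the register, in any position. Write $\mathsf{merge}(j)$ for $\mathsf{may}(j)$ followed by $\mathsf{not}(j)$. There is exactly one permitted way through this pair, and it sends both $j$ and $j+1$ to $j+2$, and sends $j+2$ to $j$. The table lists the routines and the register positions which can result.

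| Routine | Probability | Slots | From 0 | From 1 | From 2 |
|---|---|---|---|---|---|
| I | 1/5 | merge(2), merge(2) | 2 | 1 | 2 |
| II | 2/5 | merge(1), merge(1), may(0) | 0 or 1 | 1 | 1 |
| III | 2/5 | merge(1), may(1), merge(2), any, any | 0 or 1 | 0 | 0 |

Routines I and II are padded at the front with slots which permit only the blank. This makes $1+2n+21=m$ slots in all, and one round carries the discount $\gamma=2^{-(2n+8)}$.

If $\mathbf v=(v_0,v_1,v_2)$ is a cost attached to the final position of the register, then the least expected cost before the routine is chosen is

$$\Psi\mathbf v=\tfrac15\big(v_2+4\min(v_0,v_1),\ \ 2v_0+3v_1,\ \ 2v_0+2v_1+v_2\big).\tag{5}$$

Put $d_0(\mathbf v)=v_0-v_1$ and $d_2(\mathbf v)=v_2-v_1$. From (5),

$$d_2(\Psi\mathbf v)=\tfrac15d_2(\mathbf v),\qquad d_0(\Psi\mathbf v)=\tfrac15\{d_2(\mathbf v)-2|d_0(\mathbf v)|\}.\tag{6}$$

So when $d_2>0$, the ratio $d_0/d_2$ is transformed by the tent map $u\mapsto1-2|u|$.

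Suppose all clocks are in even positions at the head. To fill its second slot in (ii), clock $i$ must have been turned exactly once earlier in the round, either at the head or in its first slot. Hence every clock advances by exactly two in each round. Let $\mathbf v^{(s)}$ be the optimal cost from the head, as a function of the register, when each clock $i$ shows $2s$ modulo $2p_i$. By coprimality, the toll is unavoidable exactly when $T$ divides $s$.

Tolls lie in $[1,5]$, so the discounted cost of all later rounds lies between $0$ and $5\gamma/(1-\gamma)<1/100$. An avoidable toll is therefore never paid, and

$$\mathbf v^{(1)}=\gamma^{T-1}\Psi^{T-1}\mathbf v^{(T)},\qquad|d_0(\mathbf v^{(T)})-\theta|\le\tfrac1{100},\qquad|d_2(\mathbf v^{(T)})-1|\le\tfrac1{100}.\tag{7}$$

The ratio $d_0(\mathbf v^{(T)})/d_2(\mathbf v^{(T)})$ is continuous in $\theta$. It is below $-1$ at $\theta=-2$ and above $1$ at $\theta=2$. Let $\theta_j$ be the first point at which it equals $-1+2j/K$, for $0\le j\le K$. The $(T-1)$st iterate of the tent map sends this value to $-1$ for even $j$ and to $1$ for odd $j$. By (6) and (7), at $\theta_j$ we have $v_0^{(1)}<v_1^{(1)}$ for even $j$, and $v_0^{(1)}>v_1^{(1)}$ for odd $j$.

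Start in the last slot of routine II, with the register at $0$ and every clock at $2$. Only the blank and the register are permitted, and they lead to total costs $v_0^{(1)}/2$ and $v_1^{(1)}/2$. This is the required alternation.

Now allow the forbidden turns at a cost $\Lambda$, thereby defining $f^1$ and $f^2$. Each $J_b(\theta_j)$ is a minimum over finitely many policies, and any policy which makes a forbidden turn with positive probability has cost tending to infinity with $\Lambda$. So $J_b(\theta_j)$ tends to its constrained value, which is infinite when $b$ is a clock. Fix $\Lambda$ large enough that all of the finitely many strict inequalities hold. Costs are now bounded and discounted, so the $J_b$ are continuous in $Q$. The inequalities therefore persist for all substochastic $Q$ near $Q_0$. □

## 4. Oscillating decisions for bandits on two machines.

We retain the notation of Section 3. The following result is the source of all our lower bounds.

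**THEOREM 1** (Oscillation of the first decision). *There is a two-machine system with $B=n+5$ irreducible bandits and $|E|=2\sum_ip_i+O(n^2)$, in which two bandits have a single state and the others share a type, with the following property. There are positive reward vectors $\mathbf r(\theta)=\mathbf r(0)+\theta\mathbf e_z$, $|\theta|\le2$, differing only at one state $z$, such that for every first decision $a$,*

$$R_a(\mathbf r(\theta),\alpha)=A(\theta,\alpha)-\alpha C_a(\theta)+o(\alpha).\tag{8}$$

*Here $A$ is affine in $\theta$ and does not depend on $a$, and each $C_a$ is a minimum of finitely many affine functions. There are distinct decisions $a_0,a_1$ such that, for $0\le j\le K$, the unique minimizer of $C_a(\theta_j)$ is $a_0$ when $j$ is even and $a_1$ when $j$ is odd.*

We use a job system with $k+1$ jobs. One machine runs a *timetable job* through the slots, while the other chooses among $k$ *dial jobs*. The difficulty is that no reward can depend on both the slot and the label, since these belong to different bandits. We therefore let a dial job occasionally occupy its machine for $\ell$ steps and then wait with lowest priority. Its expected wait depends on the slot, while the law of its holding cost can depend on the label. We shall combine different values of $\ell$ so that the label-dependent part of the cost is proportional to $f_\theta$ as long as the dial problem is intact, and vanishes afterward.

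Apart from $\partial$, the job type has three classes of state:

- the *fresh* states, which are the labels;
- the *urgent* states, which are the slots $1,\ldots,m$ and the pairs $(\ell,i)$ with $1\le\ell\le L-1$ and $i\in\{0,1,2\}$, where $L=(m+1)(k-1)$;
- the three *probes* $z_i=(0,i)$.

This gives $|E|=2\sum_ip_i+O(n^2)$. For a parameter $\eta\in[0,1/2]$, a processed job moves as follows.

(i) From a label $\lambda$ it moves to $\lambda^+$ or to slot $m$, each with probability $(1-\eta)/2$. With probability $\eta$ it *diverts*, and then moves to $(\ell-1,i)$ with conditional probability $q_i(\lambda,\ell)$, $1\le\ell\le L$.

(ii) From slot $c$ it moves to slot $c'$ with probability $Q(c,c')$, and otherwise to $\partial$.

(iii) From $(\ell,i)$ with $\ell\ge1$ it moves to $(\ell-1,i)$. From a probe it moves to $\partial$.

(iv) From $\partial$ it moves to a uniformly chosen job state.

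For $Q\in\mathcal Q$ this chain is irreducible. The timetable job and the dial jobs start in the slot and labels given by Lemma 3. We shall choose $Q$, the $q_i$, $\eta$ and the holding costs, in that order.

First take $\eta=0$. Describe a collection of unfinished jobs by its *outline* $s=(c,\nu)$, where $0\le c\le m$ and $0\le\nu\le k-1$. This means $\nu$ fresh jobs together with one job in slot $c$, the latter being absent if $c=0$. Write $|s|$ for the number of jobs. Note that $|s|=k$ exactly when $s=(c,k-1)$ with $c\ge1$.

Let $U$ be the transition matrix of the outline when the collection has one machine, which serves the slot job if there is one and a fresh job otherwise. Thus $(c,\nu)$ with $c\ge1$ moves to $(c',\nu)$ with probability $Q(c,c')$, and otherwise to $(0,\nu)$. For $\nu\ge1$, the outline $(0,\nu)$ stays put or moves to $(m,\nu-1)$ with equal probabilities. The outline $(0,0)$ is absorbing.

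Let $\Phi(s)$ be the expected time until at most one job is unfinished when the collection has both machines, these never idle unnecessarily, and slot jobs have priority.

**LEMMA 4.** *There is $Q\in\mathcal Q$ such that, for every $f\in\mathbb R^m$, there are real numbers $w_1,\ldots,w_L$ with sum zero and*

$$\sum_{\ell=1}^Lw_\ell\,(U^\ell\Phi)(s)=\begin{cases}f(c),&s=(c,k-1),\ c\ge1,\\0,&|s|<k.\end{cases}\tag{9}$$

PROOF. The matrix $U$ never increases $|s|$. For $1\le d\le k-1$, its diagonal block on $\{|s|=d\}$ is block triangular, with diagonal blocks $1/2$ and $Q$. Its characteristic polynomial is therefore

$$\psi(y)=(y-\tfrac12)\det(yI-Q).$$

By the Cayley–Hamilton theorem, $\psi(U)$ maps functions vanishing on $\{|s|<d\}$ to functions vanishing on $\{|s|\le d\}$. Since $\Phi$ vanishes on $\{|s|\le1\}$, the function $\psi(U)^{k-2}\Phi$ vanishes on $\{|s|<k\}$. Let $\xi(c)$ be its value at $(c,k-1)$. On functions supported by $\{|s|=k\}$, the matrix $U$ acts as $Q$.

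The determinant $\Delta(Q)=\det(\xi,Q\xi,\ldots,Q^{m-1}\xi)$ is a rational function of the entries of $Q$. It is defined at every substochastic $Q$ of spectral radius below one, because the linear equations for $\Phi$ are then nonsingular. To see that it is not identically zero, evaluate it at the shift which sends $c$ to $c-1$ and kills slot $1$. There $\psi(U)=U(U-\frac12I)U^{m-1}$. Acting on point masses, these three factors give in turn

$$\delta_{(1,\nu)}\ \mapsto\ \delta_{(0,\nu)}\ \mapsto\ \tfrac12\delta_{(m,\nu-1)}\ \mapsto\ \tfrac12\delta_{(1,\nu-1)}.$$

Hence $\xi(1)=2^{-(k-2)}\Phi(1,1)=2^{-(k-2)}$. The matrix defining $\Delta$ is triangular with every diagonal entry equal to $\xi(1)$, so $\Delta\ne0$ at the shift.

Since $\mathcal Q$ is open, it contains a $Q$ with $\Delta(Q)\det Q\ne0$. The matrix $I-Q$ is also invertible. So $f=Q(I-Q)\phi(Q)\xi$ for some polynomial $\phi$ of degree below $m$. The polynomial $y(1-y)\phi(y)\psi(y)^{k-2}$ has degree at most $L$ and vanishes at $0$ and $1$. Its coefficients are the required $w_\ell$. □

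Fix this $Q$. For $i=1,2$, let $w^i_\ell(\lambda)$ be the numbers which Lemma 4 supplies for $f^i(\cdot,\lambda)$. Choose $\rho>0$ so small that

$$q_i(\lambda,\ell)=\frac1{3L}+\rho w^i_\ell(\lambda)\quad(i=1,2),\qquad q_0(\lambda,\ell)=\frac1{3L}-\rho\{w^1_\ell(\lambda)+w^2_\ell(\lambda)\}\tag{10}$$

are all positive. For every label,

$$\sum_iq_i(\lambda,\ell)=\frac1L,\qquad\sum_\ell q_i(\lambda,\ell)=\frac13.\tag{11}$$

Let $\chi$ give the probability, from each state, of visiting $z_2$ before finishing, with $\chi(\partial)=0$. By (11), $\chi$ has the same value $\chi_0$ at all labels. For a parameter $\Gamma\ge3$, let $h^0$ equal $\Gamma^2$ on urgent states, $\Gamma$ on fresh states, $3,4,3$ on $z_0,z_1,z_2$, and $0$ at $\partial$. Put

$$h=h^0+\theta\chi,\qquad r_\partial=-\Gamma^2-3,$$

and define the other rewards by (2). Away from $\partial$, the function $\chi-P\chi$ is the indicator of $z_2$. So only the reward at $z=z_2$ depends on $\theta$.

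In the rest of this section we consider only schedules of finite cost. The waiting cost (4) is

$$W=\Gamma^2W_1+\Gamma W_2+W_3(\theta)+\theta W_4.\tag{12}$$

Here $W_1$ and $W_2$ are the expected total waiting times in urgent and in fresh states, $W_3(\theta)$ is the expected waiting cost of probes, and $W_4$ is the expected waiting time in urgent and fresh states weighted by $\chi$. None of these depends on $\Gamma$.

Call a schedule *orderly* if, almost surely, no urgent job ever waits, and no fresh job waits while a machine is idle or serves a probe. Such schedules exist. Indeed, only one job is urgent initially, and if all urgent jobs are served, then at most the two jobs just served can be urgent at the next step. Call an orderly schedule *prompt* if, in addition, no probe waits while a machine is idle.

**LEMMA 5.** *The schedules which minimize $(W_1,W_2)$ lexicographically are exactly the orderly ones.*

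PROOF. The least value of $W_1$ is zero, so consider a schedule under which no urgent job waits. Each service of a fresh job ends its fresh phase with probability $(1+\eta)/2$. By (11), the length of the ensuing urgent phase, which may be zero, has a law independent of the label.

We may therefore generate the process from independent tickets $(F_i,Y_i)$, $1\le i\le k$, where $F_i$ is geometric and $Y_i$ is an independent urgent phase length. Whenever $d$ fresh jobs are served, charge these services to the $d$ lowest numbered tickets not yet exhausted. Ticket $i$ is exhausted at its $F_i$th charge. The job then being served leaves the fresh states and has an urgent phase of length $Y_i$, with the remaining details drawn from their conditional law. Lack of memory shows that this construction has the correct law.

Let $\sigma_i$ be the time of the first charge to ticket $i$, and let $\sigma_i'$ be one more than the time of its last charge. Put $\sigma_i''=\sigma_i'+Y_i$, and let $\sigma_0''$ be the length of the timetable job. The total waiting time in fresh states is $\sum_i(\sigma_i'-F_i)$.

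At time $\sigma_i$, each $l<i$ with $\sigma_l''>\sigma_i$ occupies a machine, because it is either urgent or a lower numbered ticket which is not exhausted. There can be at most one such $l$. Hence

$$\sigma_i\ge\text{the second largest of }\sigma_0'',\ldots,\sigma_{i-1}'',\qquad\sigma_i'\ge\sigma_i+F_i,\tag{13}$$

where the first bound is read as zero for $i=1$. Equality throughout (13) says that the tickets are started in order, each as soon as a machine is available, and are never interrupted. This is exactly the pattern of service under an orderly schedule. By induction on $i$, the solution of (13) with equality minimizes every $\sigma_i'$, and any other solution has some $\sigma_i'$ strictly larger. Taking expectations proves the lemma. □

A prompt schedule $\pi$ serves the timetable job and one dial job for as long as the former is unfinished and all dial jobs are fresh. Its choices in this period define a policy for the dial problem, whose cost we call $J^\pi(\theta)$. Every policy for the dial problem arises in this way.

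**LEMMA 6.** *There is a function $\kappa(\theta)$ such that, as $\eta\to0$, uniformly over prompt schedules $\pi$ and $|\theta|\le2$,*

$$W_3^\pi(\theta)=\eta\{\kappa(\theta)+\rho J^\pi(\theta)+o(1)\}.$$

PROOF. Each service of a fresh job diverts with probability $\eta$. Hence $W_3^\pi/\eta$ is the expected sum, over all such services, of the conditional expected waiting cost of the resulting probe, given the past and given that the service diverts.

From any state, the total remaining work has second moment bounded uniformly in $\eta$. This work bounds both the number of fresh services and, under a prompt schedule, the wait of any probe. In particular the summands are uniformly bounded. Moreover, from any state the process can be coupled with its $\eta=0$ version until the next diversion, and the probability that another diversion occurs is $O(\eta)$. By the Cauchy–Schwarz inequality, we may ignore all diversions other than the one being costed, with a uniform error of $O(\sqrt\eta)$.

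Consider then a service at time $t$ of a job with label $\lambda$. At most one of the other jobs is urgent, so they have an outline $s$. If the job diverts to $(\ell-1,i)$, it occupies a machine at times $t,\ldots,t+\ell-1$. Meanwhile the outline of the others makes $\ell$ transitions under $U$. The probe then waits until at most one other job is unfinished, so its expected wait is $(U^\ell\Phi)(s)$. By (10),

$$\sum_iq_i(\lambda,\ell)h(z_i)=\frac{10+\theta}{3L}+\rho\{w_\ell^1(\lambda)+\theta w_\ell^2(\lambda)\}.$$

Using (9), the summand for this service is therefore

$$\frac{10+\theta}{3L}\sum_{\ell=1}^L(U^\ell\Phi)(s)\ +\ \rho\sum_{c=1}^mf_\theta(c,\lambda)\,\mathbf 1\{s=(c,k-1)\}.\tag{14}$$

When $\eta=0$, the number of fresh jobs and the multiset of occupied slots form a Markov chain whose law is the same for all prompt schedules. This chain determines how many fresh services occur at each time, and their outlines $s$. So the first terms of (14) have an expected sum $\kappa(\theta)$ which does not depend on $\pi$.

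The second term is present only while the timetable job is unfinished and all dial jobs are fresh. In that period the slot moves under $Q$, and the chosen dial job stays fresh, with its label advanced, with probability $1/2$. This supplies the discounting of the dial problem, so the second terms have expected sum $\rho J^\pi(\theta)$. □

PROOF OF THEOREM 1. Let $a_0$ process the timetable job and the blank, and let $a_1$ process the timetable job and the register. By Lemmas 3 and 6 we can fix $\eta>0$ so small that, for every $j$, each prompt schedule which minimizes $W_3(\theta_j)$ among prompt schedules starts with $a_{j\bmod2}$.

Suppose that $\pi\in\bigcup_a\Pi_a$ has least cost at $\theta_j$ for arbitrarily large values of $\Gamma$. By (12), it minimizes $(W_1,W_2,W_3+\theta_jW_4)$ lexicographically over all schedules. By Lemma 5 it is orderly. On orderly schedules $W_4=\chi_0W_2$ is constant, so $\pi$ minimizes $W_3(\theta_j)$ among them. It must be prompt, since serving a waiting probe on an idle machine strictly lowers $W_3$ and need affect no other job. Hence $\pi$ starts with $a_{j\bmod2}$.

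There are finitely many pairs $(\pi,j)$. So we can fix $\Gamma$ large enough that, for every $j$, no member of $\bigcup_a\Pi_a$ with a different first decision has least cost at $\theta_j$. Lemma 2 now gives (8) and the statement about minimizers. Each $C_a$ has the stated form because every schedule of finite cost has a cost affine in $\theta$. Finally, add a constant to all rewards to make them positive. This changes only $A$. □

*Comment.* Before the final shift, the telescoping behind (3) shows that state $\partial$ has a negative Gittins index, while the null bandits have index zero. So the type whose smallest index is greatest has two members. Our systems thus satisfy the extra hypothesis of Theorem 3 of Glazebrook and Wilkinson (2000), and the Gittins index policy itself loses only $O(\alpha)$ on them.

## 5. Lower bounds for policies and for the achievable region.

A *procedure of depth* $D$ is a computation tree which takes $\mathbf r$ as input and outputs a first decision after at most $D$ steps. A step either applies one of $+,-,\times,\div$ to inputs, real constants or earlier results, or branches on the sign of one of these. The tree and its constants may depend arbitrarily on the system and on $\alpha$, so all calculations which do not involve the rewards are free.

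**THEOREM 2** (Lower bound for policies). *For the system of Theorem 1, let $\pi(\mathbf r,\alpha)$ be policies whose loss relative to $R^{OPT}(\mathbf r,\alpha)$ is $o(\alpha)$ for every fixed positive $\mathbf r$. If their first decision is computed by a procedure of depth $D(\alpha)$, then $D(\alpha)\ge(T-3)/3$ for all sufficiently small $\alpha$.*

PROOF. By (8), a first decision other than $a_{j\bmod2}$ loses at least a positive multiple of $\alpha$ at $\mathbf r(\theta_j)$. So for all small $\alpha$, the outputs at $\theta_0,\ldots,\theta_K$ alternate.

On input $\mathbf r(\theta)$, every computed quantity is a ratio of polynomials in $\theta$ of degree at most $2^D$. There are at most $3^D$ branching nodes. Their numerators and denominators, omitting those which vanish identically, have at most $2\cdot6^D$ real zeros in all. These divide the line into at most $4\cdot6^D+1$ points and open intervals, on each of which the output is constant. The $\theta_j$ lie in different cells. Hence $2^{T-1}\le4\cdot6^D$, and the bound follows. □

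*Comment.* The adaptive greedy algorithm of Bertsimas and Niño-Mora (1996) has depth $O(|E|^2)$, whatever matrix of coefficients it is given. Once the index order is known, the value of any once for all allocation is linear in the indices. So even an exhaustive search for the best such allocation has depth $O(|E|^2+2^B|E|)$. By Corollary 1 below, Theorem 2 rules out a loss of $o(\alpha)$ for all policies of these kinds.

For programs we use the following case of Theorem 1.2 of Renegar (1992). Consider a formula over the reals with at most two free variables and at most two blocks of quantifiers, of sizes $n_1$ and $n_2$, where $n_2=1$ if there is only one block. Suppose that it involves $l$ polynomials of degree at most $d$, where $d\ge2$. Then it is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(ld)^{O(n_1n_2)}$, with an absolute implied constant.

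**THEOREM 3** (Lower bounds for the achievable region). *For the system of Theorem 1 the following hold.*

(a) *For all sufficiently small $\alpha$, the region $\mathcal X(\alpha)$ has more than $2^{T-1}$ vertices and at least $2^{(T-1)/|E|}$ facets.*

(b) *If $\mathcal Y(\alpha)$ is an $o(\alpha)$-accurate family of programs, then its size is at least $c_0T$ for all sufficiently small $\alpha$, where $c_0>0$ is an absolute constant.*

PROOF. Put $C=\min_aC_a$. We claim that $C$ is not affine on any interval $[\theta_{j-1},\theta_j]$. Otherwise, let $a$ be the unique minimizer at $\theta_{j-1}$. Then $C_a=C$ just to the right of $\theta_{j-1}$, and concavity of $C_a$ gives $C_a(\theta_j)\le C(\theta_j)$. This contradicts Theorem 1. So $C$ has at least $K$ breakpoints in $(-2,2)$.

(a) For small $\alpha$, the convex functions $\theta\mapsto R_a(\mathbf r(\theta),\alpha)$ have unique, alternating maximizers at the $\theta_j$. The argument just given shows that $R^{OPT}(\mathbf r(\theta),\alpha)$ has at least $K+1$ affine pieces, and these come from different vertices of $\mathcal X(\alpha)$. A polytope in $\mathbb R^E$ with $F\ge 2$ facets has at most $F^{|E|}$ vertices, which gives the bound on facets.

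(b) Choose $\delta>0$ smaller than half of every gap between the breakpoints of $C$ and the points $\pm2$. The second difference

$$2C(\theta)-C(\theta-\delta)-C(\theta+\delta)$$

is positive at every breakpoint and zero midway between consecutive breakpoints. Let $2\zeta>0$ be its least value at a breakpoint. Put

$$\mathcal Z=\{(\mathbf r(0)\cdot\mathbf x,\,x_z):\mathbf x\in\mathcal Y(\alpha)\},\qquad\varphi(\theta)=\sup\{u+\theta v:(u,v)\in\mathcal Z\}.$$

By (1) and (8), $\varphi(\theta)=A(\theta,\alpha)-\alpha C(\theta)+o(\alpha)$ at each of the finitely many points concerned, and $A$ is affine in $\theta$. So for small $\alpha$, the quantity $\varphi(\theta-\delta)+\varphi(\theta+\delta)-2\varphi(\theta)$ exceeds $\alpha\zeta$ at every breakpoint and is below $\alpha\zeta$ at every midpoint. Therefore the set $\Omega$ of $\theta$ satisfying

$$\begin{aligned}&\exists\,(u,v),(u',v')\in\mathcal Z\quad\forall\,(u'',v'')\in\mathcal Z:\\&\qquad u+(\theta-\delta)v+u'+(\theta+\delta)v'-2(u''+\theta v'')>\alpha\zeta\end{aligned}\tag{15}$$

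has at least $K$ connected components.

Let $S$ be the size of $\mathcal Y(\alpha)$. Replace each inequality $P_l\ge0$ by $P_l=t_l^2$ with a new variable $t_l$, adjoin the equations for $u$ and $v$, and sum the squares of the residuals. This defines $\mathcal Z$ by one quartic equation with at most $2S$ existentially quantified variables. By Renegar's theorem, $\mathcal Z$ has a quantifier-free description by $2^{O(S)}$ polynomials of degree $2^{O(S)}$.

Substitute this description into (15), whose blocks have sizes four and two, and apply the theorem again. We find that $\Omega$ is determined by the signs of $2^{O(S)}$ polynomials in $\theta$ of degree $2^{O(S)}$. It therefore has $2^{O(S)}$ components. Hence $2^{T-1}\le2^{O(S)}$, and (b) follows because $T\ge2$. □

It remains to choose the $p_i$.

**COROLLARY 1.** *For every $\varepsilon>0$ there is a $B$ for which there are two-machine systems of $B$ irreducible bandits, with $N$ arbitrarily large, having the following properties for all sufficiently small $\alpha$.*

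(i) *The optimal first decision changes at least $2^{N^{1-\varepsilon}}$ times as one reward increases, and $\mathcal X(\alpha)$ has at least as many vertices.*

(ii) *Any given $o(\alpha)$-accurate family of programs has size at least $N^{1-\varepsilon}$.*

(iii) *For any given family of policies whose loss is $o(\alpha)$ for every positive $\mathbf r$, a procedure computing the first decision has depth at least $N^{1-\varepsilon}$.*

PROOF. Fix $B\ge6$ with $3/(B-2)<\varepsilon$. Put $n=B-5$ and $p_i=1+i\,n!\,t$, where $t$ is a positive integer. These numbers are pairwise coprime, since a prime dividing two of them would divide $n!\,t$. As $t\to\infty$ we have $|E|=\Theta(t)$, $N=(|E|-1)^{B-2}$ and

$$T=\Theta(|E|^{B-5})=\Theta\big(N^{1-3/(B-2)}\big).$$

Now apply Theorems 1, 2 and 3. □

If instead the $p_i$ are the first $n$ primes, then $|E|=O(B^2\log B)$ and $T\ge(B-4)!$. The achievable region then has dimension polynomial in $B$, but doubly exponentially many vertices and facets. On one machine, the same bandits give a region with at most $|E|!$ vertices and $2^{|E|}$ facets.

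*Comment.* Theorems 2 and 3 extend to any $M>2$ on adding $M-2$ one-state bandits of reward $1$ before the final shift of rewards. By (3), the optimal reward from any state falls short of $(1-\beta)H_0/\alpha+(M-2)/\alpha$ by only $O(\alpha)$. A decision which rests one of the new bandits causes a shortfall of at least $(1-\beta)/\alpha$. So for small $\alpha$ these bandits are always processed, and the two-machine problem is recovered.

The examples have widely separated scales. The gaps between the $C_a(\theta_j)$ are extremely small, and we give no estimate of how small $\alpha$ must be. Programs with unbounded integer variables are also not covered. Within these limits, Lemma 1 and Corollary 1 locate the threshold: an error of $O(\alpha)$ is always available at size $O(B|E|)$, while an error of $o(\alpha)$ can require size $N^{1-\varepsilon}$.
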